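# $l_0$ Penalized Regression Is NP-Hard to Approximate Within a Factor of $n^{1-\varepsilon}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The statistical case for $l_0$ regression is usually paired with the hope that a fast search will come close to its optimum. We determine the worst-case limit of this hope. With $n$ observations, Gaussian elimination approximates the $l_0$ problem within a factor of $n$. We prove that a factor of $n^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$. The design can be binary and the response an exact sum of at most $n^{\varepsilon}$ features, and it is still NP-hard to fit it with $n^{1-\varepsilon}$ features and arbitrary real coefficients. Earlier polynomial-factor hardness relied on a form of the projection games conjecture. Our proof does not even use the PCP theorem. It also shows that, on these problems, no polynomial-time method improves on the guarantee of forward stepwise regression by a power of $n$, and that efficient sparse estimators have unbounded risk ratios against $l_0$.

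## 1 Introduction

Consider the normal linear model $y=X\beta+\epsilon$, where $X$ is $n\times p$ and $\epsilon\sim N(0,\sigma^2I)$. Classical selection rules minimize

$$\|y-X\beta\|_2^2+\lambda_0\|\beta\|_0, \tag{1}$$

where $\|\beta\|_0$ is the number of nonzero coefficients. The constrained form is

$$\min\|\beta\|_0\quad\text{subject to}\quad\|y-X\beta\|_2<1/4. \tag{2}$$

Estimators are judged by their predictive risk $R(\beta,\hat\beta)=\mathbb E\|X\hat\beta-X\beta\|_2^2$.

Natarajan (1995) showed that (2) is NP-hard, by a reduction from exact cover by 3-sets. In practice one therefore uses the Lasso (Tibshirani, 1996) or a greedy search. Johnson, Lin, Ungar, Foster and Stine (2015) argued for keeping the $l_0$ objective and solving it approximately. They proved that on orthogonal designs the Lasso can lose an unbounded factor in risk to $l_0$, while $l_0$ loses at most a constant. They then tried both substitutes on Natarajan's instances. On the larger ones, stepwise regression used about $0.4n$ features and the Lasso about $0.9n$, against a lower bound of $n/3$. They also proposed choosing among the Lasso's models by an $l_0$ criterion.

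This raises the question of how close any efficient method can be guaranteed to come. The known bounds are far apart.

* A factor of $n$ is trivial to achieve.
* Arora, Babai, Stern and Sweedyk (1997) and Amaldi and Kann (1998) ruled out a factor of $2^{\log^{1-\delta}p}$ for exact fits, unless NP has quasi-polynomial algorithms.
* Foster, Karloff and Thaler (2015), the work closest to ours, extended that bound to inexact fits and noisy data. They obtained a factor of $p^{\Omega(1)}$ by assuming a biregular projection games conjecture.

Zhang, Wainwright and Jordan (2014) and Lin, Mirrokni and Woodruff (2026) give conditional lower bounds of a different kind, in terms of the conditioning of $X$. Polynomial-factor hardness for the closest vector and nearest codeword problems was announced by OpenAI in 2026. Those problems confine the coefficients to the integers or a finite field, whereas regression allows all real values.

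We close the gap in the exponent of $n$.

* Approximating (1) or (2) within $n^{1-\varepsilon}$ is NP-hard, already on exact cover designs.
* On these designs, forward stepwise regression has essentially the best polynomial-time guarantee on fit against model size, unless P = NP.
* Unless NP = RP, every efficient estimator either keeps more than $n^{1-\varepsilon}$ features or has an unbounded risk ratio against $l_0$.

Section 2 states the results and describes the method. The main proofs are in Appendix A.

## 2 Approximation Ratio Comparison

A *cover design* is a binary matrix in which every column has the same number $d$ of ones. An *exact cover* is a set of $k=n/d$ columns whose sum is the all-ones vector $\mathbf 1$. Natarajan's instances have $d=3$. A fit with at most $n$ features is within a factor $d$ of an exact cover, so a large gap requires $d$ to grow.

### 2.1 No efficient method comes close to $l_0$

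**Theorem 1.** *For every $\varepsilon\in(0,1/2)$ there is a deterministic polynomial-time map from 3-CNF formulas to cover designs, with $k\le n^{\varepsilon}$ and $p\le n^{833}$, such that:*

1. *If the formula is satisfiable, then $X$ has an exact cover.*
2. *If it is not, then every $\beta\in\mathbb R^p$ with $1\le\|\beta\|_0\le n^{1-\varepsilon}$ satisfies*
$$\|\mathbf 1-X\beta\|_2^2\ \ge\ n^{1-\varepsilon}/\|\beta\|_0 .$$

**Corollary 1.** *For every $\varepsilon>0$ it is NP-hard to approximate (2), or (1) with $\lambda_0=1$, within a factor of $n^{1-\varepsilon}$. Both are also NP-hard to approximate within $p^{1/1000}$. Both can be approximated within $n$ in polynomial time.*

*Proof.* Take $y=\mathbf 1$ in (2) and $y=n\mathbf 1$ in (1). In the first case of Theorem 1 the optimum is at most $n^\varepsilon$. In the second, every feasible point has value greater than $n^{1-\varepsilon}$. The gap is $n^{1-2\varepsilon}$, with $\varepsilon$ arbitrary, and $p^{1/1000}\le n^{0.833}$. For the upper bound, return the better of $\beta=0$ and a least squares fit on a basis of the columns. ∎

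In other words, the exponent achieved by Gaussian elimination cannot be improved unless P = NP. This applies to the Lasso, to stepwise search, and to any rule that uses an $l_0$ criterion to choose among efficiently generated candidates. Combined with Proposition 7 of Foster, Karloff and Thaler, Theorem 1 gives the conclusion of their Theorem 3 without the projection games conjecture.

### 2.2 Stepwise regression has the best possible guarantee

**Corollary 2.** *Let $y=\mathbf 1$, and suppose that $X$ has an exact cover with $k\le n^\varepsilon$. After $s\ge1$ steps, forward stepwise regression has residual sum of squares at most $n^{1+\varepsilon}/s$. Unless P = NP, no polynomial-time algorithm can always return a model of some size $1\le s\le n^{1-\varepsilon}$ with residual sum of squares below $n^{1-\varepsilon}/s$.*

*Proof.* The lower bound is Theorem 1. The upper bound is the standard greedy argument (DeVore and Temlyakov, 1996). The residual $r$ satisfies $r'\mathbf 1=\|r\|_2^2$, so some column $x$ of the cover has $r'x\ge\|r\|_2^2/k$. The next step lowers $\|r\|_2^2$ by at least $(r'x)^2/d\ge\|r\|_2^4/(kn)$. Thus $1/\|r\|_2^2$ grows by at least $1/(kn)$ per step. ∎

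The preference for stepwise search on exact cover problems thus has a worst-case justification. Its guarantee is weak, but no efficient method has an appreciably better one.

### 2.3 Efficient sparse estimators have unbounded risk ratios

Let $\hat\beta_{l_0}$ minimize (1) with $\lambda_0=C_1\sigma^2\log p$. For suitable absolute constants $C_1,C_2$, every design with $p\ge2$ satisfies

$$R(\beta,\hat\beta_{l_0})\le C_2\,\sigma^2(1+\|\beta\|_0)\log p \tag{3}$$

(Birgé and Massart, 2001; see also Foster and George, 1994). By an *efficient estimator* we mean a randomized polynomial-time algorithm that reads $y$ to polynomially many bits and returns rational coefficients.

**Theorem 2.** *Assume NP ≠ RP, and let $\sigma=1$. Fix $\varepsilon\in(0,1/2)$, an integer $b\ge1$ and an efficient estimator $\hat\beta$. There are cover designs with arbitrarily large $n$, and vectors $\beta\in\{0,n^b\}^p$ with $\|\beta\|_0\le n^\varepsilon$, for which*

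$$\mathbb P\big(\|\hat\beta\|_0>n^{1-\varepsilon}\big)\ge\frac12\qquad\text{or}\qquad\frac{R(\beta,\hat\beta)}{R(\beta,\hat\beta_{l_0})}\ge n^b .$$

### 2.4 Sparsity can be checked locally

Our features come in groups. Each group describes $O(\log K)$ parities of an assignment and has one feature for each allowed value of those parities. A satisfying assignment picks one feature per group. A general regression fit instead puts a signed measure on each group, and the observations ask these measures to agree where groups overlap.

The main step shows that consistent measures with at most $K$ atoms each must come from one sparse signed measure on whole assignments. It works when $K$ is an arbitrarily large power of the number of groups, which is the source of the gap. The obstacle is cancellation, since positive and negative atoms can hide each other in an overlap. Lossless expanders overcome it: a few hash functions detect every sparse signed measure, even one with far more atoms than there are functions.

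We use the expanders of Guruswami, Umans and Vadhan (2009), in the linear form noted by Cheraghchi (2010). That such expanders preserve the $l_1$ norm of sparse vectors is due to Berinde, Gilbert, Indyk, Karloff and Strauss (2008). Our recursion is modeled on proof composition (Arora and Safra, 1998) and on row-and-column tests (Ben-Sasson and Sudan, 2008). The final encoding by complementary sets follows Lund and Yannakakis (1994), as does that of Foster, Karloff and Thaler. The new ingredient is the local test for signed measures in Lemmas 3 and 4.

## 3 Conclusion

In the worst case, an efficient search for the $l_0$ optimum does little better than fitting a basis of the features, and forward stepwise regression already achieves what can be guaranteed on exact cover designs. Its success on data must come from properties of the data.

The result has two limits. The exponent is optimal in $n$, but we have not determined it in $p$. Also, the theorems concern methods that select features. They give no lower bound for dense predictors, since the mean in our examples is a constant vector.

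## Appendix A: Approximation Ratio Proofs

Logarithms are to base 2. The formula has $M$ variables and at most $M$ clauses, none of them tautological. Fix a constant $C\ge100$. Let $K$ be the least power of two that is at least $M^C$, and put

$$L=26\log K.$$

By padding, we assume that $M$ is large in terms of $C$ and $\varepsilon$. The exponents $c_0,c_1,c_2$ below are absolute and **do not depend on $C$**.

### A.1 Measures and sketches

A *label* of a subspace $V\subseteq\mathbb F_2^M$ is a linear map $V\to\mathbb F_2$. Labels of $\mathbb F_2^M$ are assignments. A *measure on $V$* is a real function $\nu$ on its labels. It is *$t$-sparse* if it has at most $t$ nonzero values, called atoms. We write $\|\nu\|$ for its $l_1$ norm.

For $S\subseteq V$, the marginal $\nu|_S$ adds the weights of labels with the same restriction to $S$. Taking marginals increases neither the norm nor the number of atoms. A family of measures $(\nu_V)$ is *$\delta$-consistent* if

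$$\big\|\nu_V|_{V\cap V'}-\nu_{V'}|_{V\cap V'}\big\|\le\delta\quad\text{for all }V,V'.$$

Define the collision mass

$$J_S(\nu)=\|\nu\|-\sum_z\ \max_{u:\,u|_S=z}|\nu(u)|.$$

This is the distance from $\nu$ to the measures with at most one atom above each label of $S$. So it is 1-Lipschitz in $\nu$, and it does not increase when $S$ is enlarged. It has three further properties:

$$\big\|\nu|_S\big\|\ge\|\nu\|-2J_S(\nu), \tag{4}$$

$$J_S(\nu|_Y)\le J_S(\nu)\le 2J_Y(\nu)+J_S(\nu|_Y)\qquad(S\subseteq Y\subseteq V), \tag{5}$$

$$J_{\sum_iS_i}(\nu)\le\sum_iJ_{S_i}\big(\bar\nu|_{V_i}\big)\qquad\Big(V=\sum_iV_i,\ S_i\subseteq V_i,\ \bar\nu=|\nu|\Big). \tag{6}$$

Inequality (4) is the triangle inequality above each $z$.

The left side of (5) holds because having at most one atom above each label of $S$ passes to the marginal on $Y$. For the right side, take $\nu'$ at distance $J_Y(\nu)$ from $\nu$ with at most one atom above each label of $Y$. Then $J_S(\nu')=J_S(\nu'|_Y)$, and we apply the Lipschitz property twice.

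For (6), mark one heaviest label of $\bar\nu|_{V_i}$ above each label of $S_i$. Delete every atom of $\nu$ whose restriction to some $V_i$ is unmarked. The deleted mass is at most the right side, and each surviving atom is determined by its restriction to $\sum_iS_i$.

**Lemma 1.** *Let $m\ge2$ and $j\ge1$ be integers, let $\kappa\ge2$ be a power of two, and let $0<\eta\le1/4$. There are binary $r\times m$ matrices $H_1,\dots,H_D$, with $D\ge4$ a power of two,*

$$D\le(2m\eta^{-1}\log\kappa)^{j+1},\qquad r\le(1+1/j)\log\kappa+\log D,$$

*that have the following property. Let $v=(v_1,\dots,v_m)'$ be a list spanning $V$, and let $S_a$ be spanned by the entries of $H_av$. Then every $\kappa$-sparse measure on $V$ satisfies*

$$\operatorname{avg}_aJ_{S_a}(\nu)\le\eta\|\nu\|. \tag{7}$$

*For fixed $j$, the matrices can be computed in time polynomial in $m$ and $D$.*

*Proof.* Theorem 3.3 of Guruswami, Umans and Vadhan (2009) states the following. Let $E$ be irreducible of degree $m$ over $\mathbb F_q$. Join each polynomial $f$ of degree less than $m$ to the $q$ points

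$$\big(a,\ f(a),\ (f^h\bmod E)(a),\ \dots,\ (f^{h^{e-1}}\bmod E)(a)\big),\qquad a\in\mathbb F_q.$$

Then every set $P$ of at most $h^e$ polynomials has at least $(q-(m-1)(h-1)e)|P|$ neighbors.

Let $w$ be the least power of two with $w\ge m\eta^{-1}\log\kappa$. Take $h=w^j$, $q=D=w^{j+1}$ and $e=\lceil\log\kappa/\log h\rceil$. Since $h$ is a power of two, for fixed $a$ the last $e$ coordinates are $\mathbb F_2$-linear in $f$. Restricting to polynomials with binary coefficients defines $H_a$, with $r=e\log q$. The field and $E$ can be constructed deterministically (Shoup, 1990).

We have $mhe\le\eta q$, so $\operatorname{avg}_a|H_aP|\ge(1-\eta)|P|$ whenever $|P|\le\kappa$. Identify a label $u$ with $(u(v_1),\dots,u(v_m))'$, and put $P_x=\{u:|\nu(u)|>x\}$. Then

$$J_{S_a}(\nu)=\int_0^\infty\big(|P_x|-|H_aP_x|\big)\,dx,$$

which gives (7). ∎

Until Section A.4 we use $\kappa=K^{12}$ and $j=1$. When working inside a space of dimension $\ell$, with $L<\ell\le M$, we will have $m\le\ell$ and $\eta\ge\ell^{-4}$. Hence

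$$D\le\ell^{12},\qquad D^3\le K,\qquad r\le L-3.$$

A list $\mathcal S$ of subspaces of $V$ is a *sketch* of $V$ if $\operatorname{avg}_{S\in\mathcal S}J_S(\nu)\le\|\nu\|/4$ for every $K^{12}$-sparse $\nu$. Enlarging the members of a sketch gives another sketch.

**Lemma 2.** *Let $\mathcal S$ be a sketch of $V$, and let $\nu$ be a $K^{12}$-sparse measure on $V$.*

*(a) $\|\nu\|\le2\operatorname{avg}_S\big\|\nu|_S\big\|$.*

*(b) If each $\nu|_S$ is within $e_S$ of a $t$-sparse measure, then $\nu$ is within $2\operatorname{avg}_Se_S$ of a $2t$-sparse measure.*

*Proof.* Part (a) follows from (4).

For (b), assume that $\nu$ has more than $2t$ atoms. Let $\tau$ be its $2t$-th largest absolute weight, and let $x$ be the total absolute weight outside the largest $2t$ atoms. Put $\phi(w)=\min(|w|,\tau)$. Since $\phi$ is even and subadditive,

$$t\tau+e_S\ \ge\ \big\|\phi\circ(\nu|_S)\big\|\ \ge\ \|\phi\circ\nu\|-2J_S(\phi\circ\nu).$$

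The average of the right side is at least $\|\phi\circ\nu\|/2=t\tau+x/2$. Thus $x\le2\operatorname{avg}_Se_S$. ∎

### A.2 Reducing the dimension

Put $\ell'=\ell/2$ if $\ell<L^8$, and $\ell'=\ell^{3/4}$ otherwise.

**Lemma 3.** *Let $W\subseteq\mathbb F_2^M$ have dimension $\ell>32L$, and put $g=\ell^{c_0}$. There is a sketch $\mathcal S$ of $W$ with the following property. For every $T\subseteq W$ of dimension at most $L$, one can compute a family $\mathcal V_T\supseteq\mathcal S\cup\{T\}$ of at most $g$ subspaces of $W$, each of dimension at most $\ell'$, such that:*

*If $(\nu_V)_{V\in\mathcal V_T}$ is $\delta$-consistent and each $\nu_V$ is $t$-sparse, where $t\le K^2$, then some $2t$-sparse measure $\mu$ on $W$ satisfies*

$$\big\|\mu|_V-\nu_V\big\|\le g\delta\qquad\text{for all }V\in\mathcal S\cup\{T\}.$$

We treat the two ranges of $\ell$ separately.

*Proof for case 1, $\ell<L^8$.* Write $W=W_1\oplus\dots\oplus W_4$ with $\dim W_i\le\lceil\ell/4\rceil$. Lemma 1 with $\eta=1/16$ gives subspaces $S_{i,a}\subseteq W_i$ for $a\in[D]$. Let $T_i$ be the projection of $T$ to $W_i$, and put $Y_{i,a}=S_{i,a}+T_i$. For $\mathbf a\in[D]^4$ set

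$$S_{\mathbf a}=\sum_iS_{i,a_i},\qquad Y_{\mathbf a}=\sum_iY_{i,a_i}.$$

By (6), $\mathcal S=(S_{\mathbf a})$ is a sketch. Let $\mathcal V_T$ consist of $T$ and all the spaces $S_{\mathbf a}$, $Y_{\mathbf a}$ and $Y_{\mathbf a}+W_i$. Their dimensions are at most $\ell/4+1+6L\le\ell/2$.

The space $Y_{\mathbf a}+W_i$ does not depend on $a_i$. Let $P_i$ be the set of restrictions to $W_i$ of atoms of the measures $\nu_{Y_{\mathbf a}+W_i}$. Then $|P_i|\le tD^3\le K^3$. Let $E_i$ be the space of lists $(\xi_a)_{a\in[D]}$, with $\xi_a$ a measure on $Y_{i,a}$, normed by $\operatorname{avg}_a\|\xi_a\|$. Taking marginals defines a linear map $A_i:\mathbb R^{P_i}\to E_i$ of norm at most 1.

We claim that $A_i$ has a left inverse $B_i$ of norm at most 2. Join $u\in P_i$ to the $D$ pairs $(a,u|_{Y_{i,a}})$. Applying (7) to indicator measures shows that every $Q\subseteq P_i$ has at least $3D|Q|/4$ neighbors. By Hall's theorem, each $u$ can be assigned $3D/4$ of its neighbors, with no pair assigned twice.

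Let $B$ map an element of $E_i$ to its averages over the pairs assigned to each $u$. Then $\|B\|\le4/3$. Each $u$ has at most $D/4$ neighbors assigned to other labels, so $\|BA_i-I\|\le1/3$. The map $B_i=(BA_i)^{-1}B$ proves the claim.

Regard $F=(\nu_{Y_{\mathbf a}})_{\mathbf a}$ as an element of $E_1\otimes\dots\otimes E_4$, with norm $\operatorname{avg}_{\mathbf a}\|\nu_{Y_{\mathbf a}}\|$. Let $\Pi_i$ apply $A_iB_i$ to the $i$-th factor. Since this is a weighted $l_1$ norm, $\|\Pi_i\|\le2$.

The marginals of the measures $\nu_{Y_{\mathbf a}+W_i}$ form an array that is fixed by $\Pi_i$ and lies within $\delta$ of $F$. Hence $\|F-\Pi_iF\|\le3\delta$, and

$$\|F-\Pi_1\Pi_2\Pi_3\Pi_4F\|\le3\delta(1+2+4+8)=45\delta.$$

So $(B_1\otimes\dots\otimes B_4)F$ is a $K^{12}$-sparse measure on $W$ whose marginals are within $45\delta$ of the $\nu_{Y_{\mathbf a}}$ on average. By Lemma 2(b), applied to the sketch $(Y_{\mathbf a})$, it is within $90\delta$ of a $2t$-sparse measure $\mu$. For every $\mathbf a$ we then have $\|\mu|_{Y_{\mathbf a}}-\nu_{Y_{\mathbf a}}\|\le135D^4\delta$. Both $S_{\mathbf a}$ and $T$ lie in $Y_{\mathbf a}$, so consistency finishes this case. ∎

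*Proof for case 2, $\ell\ge L^8$.* Put $m=\lceil\sqrt\ell\rceil+L$. Write $W=W_1\oplus\dots\oplus W_m$ with $\dim W_i\le\lceil\sqrt\ell\rceil$, allowing zero summands.

Form an $m\times m$ matrix $U$ with entries in $W$ as follows. The first $\lceil\sqrt\ell\rceil$ entries of row $i$ span $W_i$ and do not depend on $T$. The last $L$ entries are the $W_i$-components of a fixed list of $L$ vectors spanning $T$.

Write $\langle\cdot\rangle$ for the span of the entries of a matrix. Take $H_1,\dots,H_D$ from Lemma 1 with $\eta=m^{-4}$, and define

$$R_a=\langle H_aU\rangle,\qquad C_b=\langle UH_b'\rangle,\qquad Z_{ab}=\langle H_aUH_b'\rangle.$$

Let $W^j$ be the span of column $j$. Let $C_*$ be the span of the last $L$ columns, so that $T\subseteq C_*$. Define $S_a\subseteq R_a$ in the same way as $R_a$, using only the first $\lceil\sqrt\ell\rceil$ columns. By (6), $\mathcal S=(S_a)$ is a sketch of $W$, and it does not depend on $T$.

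The family $\mathcal V_T$ consists of $\mathcal S$, $T$, and

* the *row spaces* $R_a$, $R_a+W_i$ and $R_a+R_{a'}$;
* the *column spaces* $C_b$, $C_b+W^j$ and $C_*$.

Each row space has the form $\langle GU\rangle$ and each column space the form $\langle UG'\rangle$, where $G$ is a binary matrix with at most $2L$ rows. All dimensions are therefore at most $2Lm\le\ell^{3/4}$.

For a row space $V=\langle GU\rangle$, put $V[b]=\langle GUH_b'\rangle\subseteq V\cap C_b$. For a column space $V=\langle UG'\rangle$, put $V[a]=\langle H_aUG'\rangle\subseteq V\cap R_a$. In either case, (6) and (7) give

$$\operatorname{avg}_xJ_{V[x]}(\xi)\le\theta\|\xi\|,\qquad\theta=2m^{-3}, \tag{8}$$

for every $K^{12}$-sparse measure $\xi$ on $V$.

*Step 1: subtract the best global measure.* For a measure $\mu$ on $W$, let

$$\Gamma(\mu)=\operatorname{avg}_a\big\|\nu_{R_a}-\mu|_{R_a}\big\|.$$

Let $\mu_0$ minimize $\Gamma$ over the $2t$-sparse measures, which form a finite union of subspaces. Put $\gamma=\Gamma(\mu_0)$ and $\xi_V=\nu_V-\mu_0|_V$. The measures $\xi_V$ are $3t$-sparse and $\delta$-consistent.

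By (8) and Lemma 2(a), every column space satisfies $\|\xi_V\|\le2(\gamma+\delta)$. The same argument, now comparing with the spaces $C_b$, applies to row spaces. Hence every row or column space satisfies

$$\|\xi_V\|\le N:=4\gamma+6\delta.$$

Since $S_a\subseteq R_a$ and $T\subseteq C_*$, it is enough to prove that $\gamma\le86m^2\delta$.

*Step 2: labels of $Z_{ab}$ have nearly unique extensions.* Choose $a,a',b$ independently and uniformly, and write $Z=Z_{ab}$. Let $V$ be one of

$$R_a+W_i,\qquad R_a+R_{a'},\qquad C_b+W^j. \tag{9}$$

If $V$ is a row space, then $Z\subseteq V[b]\subseteq V\cap C_b$. By (5) and consistency,

$$J_Z(\xi_V)\le2J_{V[b]}(\xi_V)+\delta+J_Z(\xi_{C_b}).$$

Apply (8) to the first term by averaging over $b$. Since $Z=C_b[a]$, it also applies to the last term, by averaging over $a$. Thus $\mathbb EJ_Z(\xi_V)\le3\theta N+\delta$. The same bound holds for $V=C_b+W^j$, with $R_a$ in place of $C_b$.

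Put $\zeta=\xi_{R_a}|_Z$. For each label $z$ of $Z$, let $\lambda_V(z)$ be an extension to $V$ that maximizes $|\xi_V|$, with ties broken by a fixed rule. Write $\lambda_V\zeta$ for the measure that puts weight $\zeta(z)$ on $\lambda_V(z)$. Then

$$e_V:=\|\xi_V-\lambda_V\zeta\|\le2J_Z(\xi_V)+\delta,\qquad\mathbb Ee_V\le6\theta N+3\delta.$$

Now take two spaces $V,V'$ from (9). Their intersection contains $Z$, so extensions of different labels $z$ remain different on it. Comparing the marginals of $\lambda_V\zeta$ and $\lambda_{V'}\zeta$ on $V\cap V'$ gives

$$2\sum_{z:\ \lambda_V(z)\ne\lambda_{V'}(z)\text{ on }V\cap V'}|\zeta(z)|\ \le\ e_V+e_{V'}+\delta. \tag{10}$$

The right side has expectation at most $12\theta N+7\delta$.

*Step 3: assemble the extensions.* Since $W$ is the direct sum of the $W_i$, there is a unique label $\lambda(z)$ of $W$ that agrees with $\lambda_{R_a+W_i}(z)$ on $W_i$ for every $i$. The measure $\mu_1=\lambda\zeta$ is $3t$-sparse and does not depend on $a'$.

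Call $z$ *good* if, for all $i$ and $j$, the label $\lambda_{C_b+W^j}(z)$ agrees with both $\lambda_{R_a+W_i}(z)$ and $\lambda_{R_a+R_{a'}}(z)$ on their common domains. This involves $m^2+m$ comparisons of the type in (10).

Suppose that $z$ is good. The entry $U_{ij}$ lies in $W_i\cap W^j$, so $\lambda(z)$ agrees with $\lambda_{C_b+W^j}(z)$ on all of $W^j$. Each entry of $H_{a'}U$ lies in $R_{a'}\cap W^j$ for some $j$. Therefore $\lambda(z)$ agrees with $\lambda_{R_a+R_{a'}}(z)$ on $R_{a'}$. It follows that

$$\big\|\xi_{R_{a'}}-\mu_1|_{R_{a'}}\big\|\le\delta+e_{R_a+R_{a'}}+2\sum_{z\text{ not good}}|\zeta(z)|.$$

The right side has expectation at most $2m^2(12\theta N+7\delta)$. So for some choice of $a$ and $b$,

$$\Gamma(\mu_0+\mu_1)\le2m^2(12\theta N+7\delta).$$

*Step 4: use minimality.* The list $(R_a)$ is a sketch, and each $\nu_{R_a}$ is $t$-sparse. By Lemma 2(b), some $2t$-sparse measure lies within $2\Gamma(\mu_0+\mu_1)$ of $\mu_0+\mu_1$. The choice of $\mu_0$ now gives

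$$\gamma\le3\,\Gamma(\mu_0+\mu_1)\le\frac{144}{m}(4\gamma+6\delta)+42m^2\delta.$$

For large $M$ we have $m\ge L\ge1200$, and hence $\gamma\le86m^2\delta$. ∎

### A.3 The local test

**Lemma 4.** *Let $\mathcal T$ be a nonempty family of subspaces of $\mathbb F_2^M$, each of dimension at most $L$. In polynomial time one can compute a family $\mathcal W\supseteq\mathcal T$ of at most $M^{c_1}|\mathcal T|$ subspaces, each of dimension at most $32L$, such that:*

*For every $\delta$-consistent family of $K$-sparse measures $(\nu_V)_{V\in\mathcal W}$, some $K^2$-sparse measure $\mu$ on $\mathbb F_2^M$ satisfies*

$$\big\|\mu|_T-\nu_T\big\|\le M^{c_1}\delta\qquad\text{for all }T\in\mathcal T.$$

*Proof.* For each subspace $Y$, fix a sketch $\mathcal C(Y)$ that depends only on $Y$. Take $\mathcal C(Y)=\{Y\}$ if $\dim Y\le L$. Otherwise apply Lemma 1 with $\eta=1/4$ to the reduced echelon basis of $Y$.

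We give the construction recursively, for an ambient space $W$ of dimension $\ell$ and a family $\mathcal T$ of targets inside it. If $\ell\le32L$, take $\mathcal W=\mathcal T\cup\{W\}$ and $\mu=\nu_W$.

Otherwise take $\mathcal S$, $\mathcal V_T$ and $g$ from Lemma 3. For each $T\in\mathcal T$ and $V\in\mathcal V_T$, apply the construction inside $V$ to the targets

$$\bigcup_{V'\in\mathcal V_T}\mathcal C(V\cap V').$$

Let $\mathcal W$ be the union of the resulting families. It contains each $T$, since $\mathcal C(T)=\{T\}$. This step multiplies the total number of targets by at most $g^2\ell^{12}$.

Suppose that the recursive calls give $t$-sparse measures $\mu_{T,V}$ on $V$, each within $\delta_1$ of the given measures on its targets. By Lemma 2(a) for $\mathcal C(V\cap V')$, the family $(\mu_{T,V})_{V\in\mathcal V_T}$ is $4\delta_1$-consistent. Lemma 3 gives a $2t$-sparse measure $\mu_T$ on $W$ with

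$$\big\|\mu_T|_V-\mu_{T,V}\big\|\le4g\delta_1\qquad(V\in\mathcal S\cup\{T\}).$$

We next compare different targets $T,T'$. For $S\in\mathcal S$, Lemma 2(a) for $\mathcal C(S)$ gives $\|\mu_{T,S}-\mu_{T',S}\|\le4\delta_1$. Lemma 2(a) for $\mathcal S$ then gives

$$\|\mu_T-\mu_{T'}\|\le(16g+8)\delta_1.$$

Let $\mu$ be any one of the measures $\mu_T$. Since $\|\mu_{T,T}-\nu_T\|\le\delta_1$, its error on every target is at most $29g\delta_1$.

A level of dimension $\ell$ thus doubles the sparsity, and multiplies the number of targets and the error by fixed powers of $\ell$. Along any branch of the recursion, the dimensions that are at least $L^8$ have product at most

$$M^{1+3/4+(3/4)^2+\cdots}=M^4.$$

There are at most $8\log L$ further levels. Their dimensions have product at most $L^{64\log L}$, which is at most $M$ for large $M$. This proves the size and error bounds. The total depth is $O(\log\log K)$, so the sparsity never exceeds $K^2$, as Lemma 3 requires. Apart from Lemma 1, the construction uses only linear algebra over $\mathbb F_2$. ∎

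### A.4 Proofs of the theorems

*Proof of Theorem 1.* Identify the variables with the standard basis of $\mathbb F_2^M$. For each clause and each $S\in\mathcal C(\mathbb F_2^M)$, take as a target the span of $S$ and the variables of the clause. Each target has dimension at most $L$.

Let $\mathcal W$ be the family from Lemma 4, together with the zero subspace, and put $k=|\mathcal W|\ge2$. For an absolute constant $c_2$, both $k$ and the error factor in Lemma 4 are at most $M^{c_2}$.

*Features.* There is one feature for each pair $(V,u)$, where $V\in\mathcal W$ and $u$ is a label of $V$ that violates no clause whose variables all lie in $V$. Thus $p\le k\,2^{32L}=kK^{832}$.

*Observations.* Apply Lemma 1 once more, now with $m=32L$, $\kappa=K$, $\eta=1/4$ and $j=\lceil2/\varepsilon\rceil$. For large $M$, and after adding zero rows if necessary,

$$D\le M,\qquad K\le2^r\le MK^{1+1/j}.$$

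For each unordered pair of distinct $V,V'\in\mathcal W$, fix a list $v$ of $32L$ vectors spanning $V\cap V'$. For each $a\in[D]$ and $z\in\mathbb F_2^r$, put $x=z'H_av$ and create two rows of $X$.

* The first has ones at the features $(V,u)$ with $u(x)=0$ and $(V',u')$ with $u'(x)=1$.
* The second has ones at the features $(V,u)$ with $u(x)=1$ and $(V',u')$ with $u'(x)=0$.

All other entries are zero. Then $n=k(k-1)D2^r$, and every column has exactly $n/k$ ones. Since $c_2$ does not depend on $C$, we can choose $C$ so large that

$$K\le n\le K^{1+\varepsilon},\qquad144M^{4c_2+2}\le n^\varepsilon. \tag{11}$$

In particular $k\le n^\varepsilon$, $p\le n^{833}$ and $n^{1-\varepsilon}\le K$. For fixed $\varepsilon$, the construction takes polynomial time.

*Satisfiable formulas.* If $w$ is a satisfying assignment, the $k$ features $(V,w|_V)$ cover every row exactly once.

*Unsatisfiable formulas.* Let $\beta$ have $s$ nonzero entries, where $1\le s\le K$, and put $\rho^2=\|\mathbf 1-X\beta\|_2^2/n$. The coefficients of the features $(V,u)$ define a $K$-sparse measure $\nu_V$, which is zero on the excluded labels. Let $m_V$ be the sum of its weights.

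Fix a pair $V,V'$, and let $\Delta=\nu_V|_{V\cap V'}-\nu_{V'}|_{V\cap V'}$. Let $r_1,r_2$ be the entries of $X\beta-\mathbf 1$ in the two rows indexed by $(a,z)$. Then

$$r_1-r_2=\sum_u\Delta(u)(-1)^{u(x)},\qquad r_1+r_2=m_V+m_{V'}-2,$$

and $\operatorname{avg}_{a,z}(r_1^2+r_2^2)\le k^2\rho^2$.

Let $S_a=\langle H_av\rangle$. The measure $\Delta$ has at most $s$ atoms. Parseval's identity in $z$, the Cauchy–Schwarz inequality, (4) and (7) give

$$2k^2\rho^2\ \ge\ \operatorname{avg}_a\big\|\Delta|_{S_a}\big\|_2^2\ \ge\ \frac1s\Big(\operatorname{avg}_a\big\|\Delta|_{S_a}\big\|\Big)^2\ \ge\ \frac{\|\Delta\|^2}{4s}.$$

Hence the family $(\nu_V)$ is $\delta$-consistent with $\delta=3k\rho\sqrt s$. Also $|m_V-m_{V'}|\le\delta$ and $|m_V+m_{V'}-2|\le\delta$, so $m_V\ge1-\delta$ for every $V$.

Let $\mu$ be the measure on assignments given by Lemma 4. Comparing it with $\nu_T$ on any target shows that

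$$\|\mu\|\ge1-\delta-M^{c_2}\delta.$$

Fix a clause, and let $\mu^-$ be the part of $\mu$ on the assignments that violate it. Let $T$ be the target formed from this clause and some $S\in\mathcal C(\mathbb F_2^M)$. Exactly one setting of the clause's variables violates it, and $\nu_T$ vanishes on the labels with that setting. Therefore $\|\mu^-|_S\|\le M^{c_2}\delta$. This holds for every $S$, so Lemma 2(a) gives $\|\mu^-\|\le2M^{c_2}\delta$.

Every assignment violates some clause, so $\|\mu\|\le2M^{c_2+1}\delta$. The two bounds on $\|\mu\|$ force $\delta\ge1/(4M^{c_2+1})$. By (11),

$$\|\mathbf 1-X\beta\|_2^2=\frac{n\delta^2}{9k^2s}\ \ge\ \frac{n}{144M^{4c_2+2}\,s}\ \ge\ \frac{n^{1-\varepsilon}}{s}.\qquad∎$$

*Proof of Theorem 2.* Suppose that both alternatives fail for all sufficiently large designs and all such $\beta$. Given a formula, padded if necessary, construct $X$ by Theorem 1. Run the estimator on $y=n^b\mathbf 1+\epsilon$. Accept if

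$$\|\hat\beta\|_0\le n^{1-\varepsilon}\qquad\text{and}\qquad\|\mathbf 1-n^{-b}X\hat\beta\|_2^2<1.$$

By Theorem 1, an unsatisfiable formula is never accepted.

If the formula is satisfiable, then $n^b\mathbf 1=X\beta$, where $\beta$ is $n^b$ times the indicator of an exact cover. For large $n$, (3) gives $R(\beta,\hat\beta_{l_0})\le\sqrt n$, so $R(\beta,\hat\beta)\le n^{b+1/2}$. By Markov's inequality, the second acceptance condition fails with probability at most $n^{1/2-b}\le1/4$. The first fails with probability less than $1/2$. We therefore accept with probability at least $1/4$.

The required bits of the Gaussian noise can be sampled in polynomial time to within total variation $1/8$. This gives an RP algorithm for 3-SAT, contrary to the assumption. ∎
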